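# Randomized Online Algorithms from Sublinear Advice: The Exact Loss With and Without Bounded Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a task system has a $\gamma$-competitive online algorithm that reads $o(T)$ advice bits on $T$ requests. Earlier transformations into randomized algorithms lose a factor $1+\varepsilon$. They need bounded switching costs, and either a finite system or an optimal cost that outgrows the advice.

We first remove the loss. If the transition costs are bounded, there is a randomized algorithm whose expected cost exceeds $\gamma$ times the optimum by an arbitrarily slowly growing function of $T$. Under a compactness condition, the excess is a constant. We then drop the bound on the transition costs. Every metric task system that satisfies the compactness condition and can be reset to its initial state has a strictly $(2\gamma-1)$-competitive randomized algorithm. This covers the $k$-server problem on every metric space. The ratio $2\gamma-1$ is optimal in this class for every $\gamma>1$, even for constant advice. Thus the known equivalence of randomization and sublinear advice fails on unbounded spaces, and we determine by exactly how much.

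## 1 Introduction

An online algorithm must serve each request before it sees the next one. Competitive analysis compares its cost with that of an optimal solution chosen in hindsight. Two resources can improve the resulting ratio. One is randomization. The other is advice, that is, bits written by an oracle that knows the whole input [5, 7, 9, 12]. Random bits can often be replaced by few advice bits [4]. We study the converse for task systems [6], in which an algorithm pays for changing its state and for processing requests in that state.

Blum and Burch [2] combined finitely many algorithms for a metrical task system of finite diameter, which handles constant advice. Our starting point is the theorem of Böckenhauer, Geulen, Komm, and Unger [3, Theorems 4 and 8]. They consider a $\gamma$-competitive algorithm with additive constant $\alpha$ and advice complexity $\rho(T)$. They assume that its deterministic strategies pay at most $1$ per step and that switching between them costs at most $B$. They obtain a randomized algorithm of expected cost

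$$\gamma\,\mathrm{Opt}+O\Big(\sqrt{B\rho(T)^3(\gamma\,\mathrm{Opt}+\alpha)}\Big)+O(1).$$

This gives the ratio $(1+\varepsilon)\gamma$ if $\mathrm{Opt}\in\omega(\rho(T)^3)$.

The strongest earlier result we know of is due to Mikkelsen [14]. He obtains the ratio $\gamma+\varepsilon$ from $o(T)$ advice bits for repeatable problems whose lower bounds are witnessed by finitely supported distributions. He verifies these conditions for metrical task systems with finitely many states and tasks, and so for the $k$-server problem on finite spaces. Without a bound on the diameter, $N$ algorithms can be combined at a loss of a factor $O(\log N)$ [10], but this loss grows with the number of advice bits.

In this paper, we assume a $\gamma$-competitive algorithm with $\liminf \rho(T)/T=0$. The sets of states and requests may be infinite, the processing costs may be unbounded, and the optimal cost need not grow. We prove the following bounds. The conditions are defined in Section 2.

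| Task system | Expected cost | Theorem |
|---|---|---|
| transition costs at most $B$ | $\gamma\,\mathrm{Opt}+f(T)+O(\gamma B)$, for any $f\to\infty$ | 1 |
| transition costs at most $B$, locally compact | $\gamma\,\mathrm{Opt}+(\gamma+1)B$ | 2 |
| resettable, locally compact, symmetric transition costs | $(2\gamma-1)\,\mathrm{Opt}$ | 3 |
| resettable, locally compact, homogeneous | $\gamma\,\mathrm{Opt}$ | 3 |

The ratio $2\gamma-1$ cannot be improved for any $\gamma>1$ (Theorem 7). Neither local compactness nor resettability can be dropped (Theorem 8).

Note that our $B$ bounds all transitions, as is the case in the applications in [3]. The theorem in [3] only asks for a bound on switches between the strategies, and under that hypothesis the first row is false (Theorem 8). Our results assert the existence of online algorithms, and we make no claim about computability or running time.

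In [2, 3], a learning algorithm runs on the actual input and pays its regret there. We let it run on a fictitious input, which can be as long as we like and costs nothing. Several ingredients are known.

- Repeating short instances to dilute the advice is Mikkelsen's idea [14].
- Lemma 1 adapts the proof of the minimax theorem by Freund and Schapire [11].
- Emek et al. [8] used resets and repetition to show that certain $c$-competitive deterministic $k$-server algorithms are strictly $2c$-competitive. We reach $2\gamma-1$ by also appending the reversed input.
- Compactness arguments like Lemma 3 are standard; see [16, Section 8.1] for a deterministic one.

A recent preprint [15] gives an $O(\log^2k)$-competitive randomized $k$-server algorithm on all metric spaces. Our results concern the precise ratio of a given system.

The paper is organized as follows. Section 2 contains the definitions. Section 3 treats bounded transition costs, and Section 4 treats unbounded ones. Section 5 gives applications, and Section 6 proves the lower bounds.

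## 2 Preliminaries

We use the model of [3]. An answer has no effect on later steps, so we suppress answers and charge the cheapest one, which we assume to exist.

**Definition 1 (Task Systems).** A *task system* $\mathcal T=(\mathcal R,\mathcal S,s_0,d,p)$ consists of requests $\mathcal R$, states $\mathcal S$, an initial state $s_0$, transition costs $d\colon\mathcal S^2\to[0,\infty)$ with $d(s,s)=0$, and processing costs $p\colon\mathcal R\times\mathcal S\to[0,\infty]$. A state $s$ is *feasible* for $r$ if $p(r,s)<\infty$, and every request has a feasible state.

An *instance* is a nonempty sequence $\delta=(r^1,\dots,r^T)$. A *solution* is a sequence $(S^1,\dots,S^T)$ of states. With $S^0=s_0$, its *cost* is

$$\sum_{t=1}^T\big(d(S^{t-1},S^t)+p(r^t,S^t)\big).$$

The infimum of these costs is $\mathrm{Opt}(\delta)$.

A deterministic online algorithm $\mathtt D$ chooses a feasible $S^t$ as a function of $r^1,\dots,r^t$. Its cost is $C_{\mathtt D}(\delta)$. A randomized algorithm also depends on an infinite random bit sequence, and the adversary is oblivious. A *finite mixture* draws one of finitely many deterministic algorithms and follows it.

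An algorithm is *$c$-competitive* if its expected cost is at most $c\,\mathrm{Opt}(\delta)+\alpha$ for some constant $\alpha\ge0$ and all $\delta$. It is *strictly* $c$-competitive if $\alpha=0$. Throughout, $\gamma\ge1$.

**Definition 2 (Sublinear Advice).** An online algorithm $\mathtt A$ with an advice tape is *$\gamma$-competitive with advice complexity $\rho$* if there is a constant $\alpha\ge0$ with the following property. For every $T$ and every instance $\delta$ of length at most $T$, there is a tape on which $\mathtt A$ reads at most the first $\rho(T)$ bits and pays at most $\gamma\,\mathrm{Opt}(\delta)+\alpha$. The advice is *sublinear* if $\liminf_{T\to\infty}\rho(T)/T=0$.

We may assume $\rho\ge1$. For a given $T$, fixing the first $\rho(T)$ bits and padding with zeros yields $N=2^{\rho(T)}$ deterministic *strategies* $\mathtt A_1,\dots,\mathtt A_N$. Whenever a strategy fails to produce a feasible state, we let it use a fixed feasible one. Then

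$$\min_i C_{\mathtt A_i}(\delta)\le\gamma\,\mathrm{Opt}(\delta)+\alpha\qquad\text{for all }\delta\text{ of length at most }T.\tag{1}$$

We use sublinearity only in the following form. For every fixed $L$, with $m=\lfloor T/L\rfloor$,

$$T\text{ can be chosen so that both }\alpha/m\text{ and }(\ln N)/m\text{ are arbitrarily small.}\tag{2}$$

**Definition 3 (Local Compactness).** A task system is *locally compact* if it has one of the following properties.

- It is *finitely branching*: for all $s$ and $r$, there is a finite set $\Gamma(s,r)$ of states such that, for every $s'$ feasible for $r$, some $s''\in\Gamma(s,r)$ satisfies
$$d(s,s'')+p(r,s'')+d(s'',x)\le d(s,s')+p(r,s')+d(s',x)\quad\text{for all }x\in\mathcal S.\tag{3}$$
- It is *proper*: $d$ is a metric whose closed balls are compact, and every $p(r,\cdot)$ is lower semicontinuous.

Finite branching says that all but finitely many moves can be postponed. It holds, with $s''=s'$, whenever every request has finitely many feasible states.

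**Definition 4 (Resets).** A task system is *resettable* if $d$ satisfies the triangle inequality and, for every $H>0$, there is an instance $\kappa$ with two properties.

- Every request of $\kappa$ has processing cost $0$ in $s_0$.
- Serving $\kappa$, starting from any state $s$ and ending in any state $s'$, costs at least $\min\{H,\ d(s,s_0)+d(s_0,s')\}$.

A single request that is free in $s_0$ and infeasible elsewhere is such an instance.

**Definition 5 (Symmetries).** A *symmetry* $g$ consists of a bijection of $\mathcal S$ and a bijection of $\mathcal R$ such that $d(gs,gs')=d(s,s')$ and $p(gr,gs)=p(r,s)$ for all $s,s',r$. A task system is *homogeneous* if every state equals $gs_0$ for some symmetry $g$.

## 3 Randomized Algorithms from Algorithms with Sublinear Advice

We begin with the learning step. Suppose that, on every long sequence of blocks, some expert does well in total. Then, after a suitable history, one distribution on the experts does well on every possible next block.

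**Lemma 1.** *Let $F$ be a set, $N\ge2$, $K>0$, and $\beta\in\mathbb R$. Let numbers $x_i(\delta_1,\dots,\delta_j)\in[-K,K]$ be given for all $i\le N$, $1\le j\le m$, and $\delta_1,\dots,\delta_j\in F$. Suppose that*

$$\min_i\sum_{j=1}^m x_i(\delta_1,\dots,\delta_j)\le\beta\qquad\text{for all }(\delta_1,\dots,\delta_m)\in F^m.$$

*Then there are a possibly empty history $(\delta_1,\dots,\delta_{j-1})$ with $j\le m$ and a probability vector $q$ such that*

$$\sum_i q_i\,x_i(\delta_1,\dots,\delta_{j-1},\delta)\le v:=\frac\beta m+K\sqrt{\frac{2\ln N}{m}}\qquad\text{for all }\delta\in F.$$

*Proof.* Assume the contrary, and let $\eta=K^{-1}\sqrt{2(\ln N)/m}$. We choose $\delta_1,\dots,\delta_m$ in turn. Given the first $j-1$ blocks, let

$$w_i^j=\exp\Big(-\eta\sum_{l<j}x_i(\delta_1,\dots,\delta_l)\Big),\qquad W^j=\sum_iw_i^j,\qquad q_i=w_i^j/W^j .$$

By assumption, some $\delta_j\in F$ satisfies $\sum_iq_ix_i(\delta_1,\dots,\delta_j)>v$. Hoeffding's lemma states that $\mathbf E[e^{-\eta X}]\le e^{-\eta\mathbf E[X]+\eta^2K^2/2}$ if $|X|\le K$. Thus $W^{j+1}<W^je^{-\eta v+\eta^2K^2/2}$, and therefore

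$$e^{-\eta\beta}\le W^{m+1}<N e^{-\eta mv+m\eta^2K^2/2}.$$

Taking logarithms gives $mv<\beta+(\ln N)/\eta+m\eta K^2/2=mv$, a contradiction. □

For a request sequence $I$, let $\mathtt A_i[I]$ be the following online algorithm. It first feeds $I$ to $\mathtt A_i$ without moving. Then, starting from $s_0$, it feeds each actual request to $\mathtt A_i$ and moves to the state that $\mathtt A_i$ chooses.

Suppose that $d\le B$, where $B>0$. Changing the state from which a solution starts then changes its cost by at most $B$. Hence, for a concatenation of instances,

$$\Big|\mathrm{Opt}(\delta_1\cdots\delta_m)-\sum_{j=1}^m\mathrm{Opt}(\delta_j)\Big|\le mB.\tag{4}$$

**Lemma 2.** *Let $d\le B$, and let $\mathtt A$ be $\gamma$-competitive with sublinear advice. For all $L\ge1$ and $\theta>0$, some finite mixture has expected cost at most $\gamma\,\mathrm{Opt}(\delta)+(\gamma+1)B+\theta$ on all instances $\delta$ of length at most $L$.*

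*Proof.* Take the strategies for a length $T\ge L$, to be chosen below, and let $m=\lfloor T/L\rfloor$.

We first limit their processing costs. Let $\mu(r)=\inf_sp(r,s)$, and fix a state $z(r)$ with $p(r,z(r))\le\mu(r)+B$. Whenever a strategy would process $r$ at a cost above $\mu(r)+3B$, we let it use $z(r)$ in this one step. This saves more than $2B$ and adds at most $B$ to each of two transitions, so (1) still holds.

Since $\mathrm{Opt}(\delta)\ge\sum_t\mu(r^t)$, every algorithm $\mathtt D=\mathtt A_i[I]$ now satisfies

$$\mathrm{Opt}(\delta)\le C_{\mathtt D}(\delta)\le\mathrm{Opt}(\delta)+K,\qquad K:=4BL,\tag{5}$$

on all instances of length at most $L$. Let $F$ consist of those of these instances for which $(\gamma-1)\mathrm{Opt}(\delta)\le K$. On the remaining ones, (5) already gives $C_{\mathtt D}(\delta)\le\gamma\,\mathrm{Opt}(\delta)$.

For $\delta_1,\dots,\delta_j\in F$, define

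$$x_i(\delta_1,\dots,\delta_j)=C_{\mathtt A_i[\delta_1\cdots\delta_{j-1}]}(\delta_j)-\gamma\,\mathrm{Opt}(\delta_j).$$

By (5), these numbers lie in $[-K,K]$. The first term exceeds what $\mathtt A_i$ pays for the $j$-th block of $\delta_1\cdots\delta_m$ by at most $B$. By (1) and (4), the hypothesis of Lemma 1 holds with $\beta=\alpha+m(\gamma+1)B$.

By (2), we can choose $T$ such that $v\le(\gamma+1)B+\theta$. Let $I$ be the concatenation of the history given by Lemma 1. The mixture that uses $\mathtt A_i[I]$ with probability $q_i$ has the claimed cost. □

The additive term in Lemma 2 does not depend on $L$. We may therefore restart as rarely as we like.

**Theorem 1.** *Let $\mathcal T$ be any task system with $d\le B$ that has a $\gamma$-competitive algorithm with sublinear advice. For every nondecreasing unbounded $f\colon\mathbb N\to[0,\infty)$, there is a randomized algorithm $\mathtt R$ such that, for all $T$ and all instances $\delta$ of length $T$,*

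$$\mathbf E[C_{\mathtt R}(\delta)]\le\gamma\,\mathrm{Opt}(\delta)+f(T)+(2\gamma+3)B .$$

*Proof.* Choose $0=T_0<T_1<\cdots$ with $f(T_j)\ge(2\gamma+3)Bj$ for $j\ge1$. In steps $T_{j-1}+1,\dots,T_j$, the algorithm follows a fresh run of the mixture from Lemma 2 with $L=T_j-T_{j-1}$ and $\theta=B$. Joining this run costs at most $B$ extra.

Let $T_{J-1}<T\le T_J$, and let $\delta_1,\dots,\delta_J$ be the resulting pieces of $\delta$. By (4), the expected cost is at most

$$\sum_{j=1}^J\big(\gamma\,\mathrm{Opt}(\delta_j)+(\gamma+3)B\big)\le\gamma\,\mathrm{Opt}(\delta)+(2\gamma+3)BJ.$$

The claim follows from $(2\gamma+3)B(J-1)\le f(T)$. □

In a locally compact system, we can pass to a limit instead of restarting. For later use, we include a terminal cost. For a nonempty set $X\subseteq\mathcal S$, let $C^X$ be the cost of a solution plus $\inf_{x\in X}d(S^T,x)$. Note that $C^{\mathcal S}$ is the ordinary cost.

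**Lemma 3.** *Let $\mathcal T$ be locally compact, and let $b$ be a real function on instances. Suppose that, for every finite set $F$ of instances and every $\theta>0$, some finite mixture satisfies $\mathbf E[C^X(\delta)]\le b(\delta)+\theta$ for all $\delta\in F$. Then some randomized algorithm satisfies $\mathbf E[C^X(\delta)]\le b(\delta)$ for all instances $\delta$.*

*Proof.* We first define a space $\Omega_\delta$ of solutions for each instance $\delta$ of length $T$. If $\mathcal T$ is proper, let $\Omega_\delta=\mathcal S^T$. Otherwise, $\mathcal T$ is finitely branching, and $\Omega_\delta$ is the finite discrete set of solutions with $S^t\in\Gamma(S^{t-1},r^t)$ for all $t$.

In the second case, we may assume that the mixtures only produce such solutions. Indeed, given the states $S^t$ of an algorithm, let $\tilde S^0=s_0$, and let $\tilde S^t$ be the state $s''$ from (3) for $s=\tilde S^{t-1}$ and $s'=S^t$. This is an online rule. By induction, using (3) and the induction hypothesis at $x=S^t$, the accumulated costs satisfy

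$$\tilde C^t+d(\tilde S^t,x)\le C^t+d(S^t,x)\qquad\text{for all }x\in\mathcal S.$$

So $C^X$ does not increase.

In both cases, $\Omega_\delta$ is a complete separable metric space. On it, $C^X$ is nonnegative and lower semicontinuous, and has compact sublevel sets. Let $\mathcal K_\delta(\theta)$ be the set of Borel probability measures $P$ on $\Omega_\delta$ with $\int C^X\,dP\le b(\delta)+\theta$. This set is weakly closed by lower semicontinuity and tight by Markov's inequality. By Prokhorov's theorem [13], it is compact. By Tychonoff's theorem, so is $\prod_\delta\mathcal K_\delta(1)$.

Let $F$ be a finite set of instances that is closed under nonempty prefixes, and let $0<\theta\le1$. Consider the families $(P_\delta)$ in the product such that

- $P_\delta\in\mathcal K_\delta(\theta)$ for all $\delta\in F$, and
- deleting the last state maps $P_{\delta r}$ to $P_\delta$ whenever $\delta,\delta r\in F$.

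These families form a closed set. It is nonempty, because the distributions of the solutions of the assumed mixture satisfy both conditions on $F$. Any finitely many of these sets contain a further one, so all of them have a common element $(P_\delta)$.

The algorithm draws its first state from $P_{(r^1)}$. On request $r$ after $\delta$, it draws the next state from the regular conditional distribution [13] of $P_{\delta r}$, given its previous states. By induction, its solution on $\delta$ has distribution $P_\delta$, which lies in $\mathcal K_\delta(\theta)$ for every $\theta>0$. Infeasible states occur with probability zero and can be replaced by feasible ones. □

Lemmas 2 and 3, with $X=\mathcal S$, give a transformation without any loss in the ratio.

**Theorem 2.** *Let $\mathcal T$ be a locally compact task system with $d\le B$ that has a $\gamma$-competitive algorithm with sublinear advice. Then there is a randomized algorithm $\mathtt R$ such that, for all $\delta$,*

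$$\mathbf E[C_{\mathtt R}(\delta)]\le\gamma\,\mathrm{Opt}(\delta)+(\gamma+1)B.\qquad\square$$

## 4 Generalization to Unbounded Switching Costs

Without a bound on $d$, a strategy may gain a lot from the state in which it enters a block. We therefore separate the blocks by resets.

Let $G$ be a group of symmetries, possibly the trivial one, and let $X=\{gs_0\mid g\in G\}$. Let $\mathrm{Opt}^X(\delta)$ be the infimum of $C^X$ over all solutions for $\delta$. For the trivial group, $C^X$ is the cost of serving the instance and then returning to $s_0$.

**Lemma 4.** *Let $\mathcal T$ be resettable and locally compact, and let $\mathtt A$ be $\gamma$-competitive with sublinear advice. Then some randomized algorithm $\mathtt R$ satisfies $\mathbf E[C^X_{\mathtt R}(\delta)]\le\gamma\,\mathrm{Opt}^X(\delta)$ for all $\delta$.*

*Proof.* Fix a finite nonempty set $F$ of instances and $\theta>0$, and let $u_\delta=\gamma\,\mathrm{Opt}^X(\delta)+\theta$. By Lemma 3, it suffices to find a finite mixture with $\mathbf E[C^X(\delta)]\le u_\delta$ for all $\delta\in F$. Assume that there is none.

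*Truncating the costs.* Consider the vectors in $\mathbb R^F$ that dominate the vector $(\mathbf E[C^X(\delta)])_{\delta\in F}$ of some finite mixture. They form a nonempty convex set that is closed upwards and does not contain $u$. A separating hyperplane therefore has a nonnegative normal vector. After scaling, it is a probability vector $\pi$ on $F$ with $\sum_\delta\pi_\delta C^X_{\mathtt D}(\delta)\ge\sum_\delta\pi_\delta u_\delta$ for all deterministic online algorithms $\mathtt D$.

Choose $K\ge\max_\delta u_\delta$ so large that $K\pi_\delta\ge\sum_{\delta'}\pi_{\delta'}u_{\delta'}$ whenever $\pi_\delta>0$. Then

$$\sum_{\delta\in F}\pi_\delta\Big(\min\{K,C^X_{\mathtt D}(\delta)\}-u_\delta\Big)\ge0\qquad\text{for all }\mathtt D.\tag{6}$$

Indeed, either no term with $\pi_\delta>0$ is truncated, or one truncated term suffices.

*The long instances.* Let $\kappa$ be a reset for $H=2K$. For each $\delta\in F$, fix a solution $\psi_\delta$ and a symmetry $g_\delta\in G$ such that following $\psi_\delta$ and then moving to $g_\delta s_0$ costs at most $\mathrm{Opt}^X(\delta)+\theta/(2\gamma)$. Let $L=|\kappa|+\max_{\delta\in F}|\delta|$. Take the strategies for a length $T\ge L$, and let $m=\lfloor T/L\rfloor$.

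Given $\delta_1,\dots,\delta_m\in F$, let $\sigma_0$ be the identity and $\sigma_j=\sigma_{j-1}\circ g_{\delta_j}$. The $j$-th block is $\sigma_{j-1}(\delta_j)$ followed by $\sigma_j(\kappa)$. Let $I$ be the concatenation of the $m$ blocks.

An offline solution can enter block $j$ in state $\sigma_{j-1}s_0$, follow $\sigma_{j-1}(\psi_{\delta_j})$, and then serve the reset in $\sigma_js_0$. Hence

$$\gamma\,\mathrm{Opt}(I)\le\sum_{j=1}^m u_{\delta_j}-\frac{m\theta}2.\tag{7}$$

*The cost of a strategy.* Let $\mathtt D_{i,j}$ be the following online algorithm. It first feeds the first $j-1$ blocks to $\mathtt A_i$. On an actual request $r$, it feeds $\sigma_{j-1}r$ to $\mathtt A_i$ and moves to the image under $\sigma_{j-1}^{-1}$ of the chosen state. This algorithm depends only on $i$ and $\delta_1,\dots,\delta_{j-1}$.

Consider the run of $\mathtt A_i$ on $I$. Let $y_j$ be its state after $j-1$ blocks. Let $c_j$ be its cost on $\sigma_{j-1}(\delta_j)$, and let $z_j$ be its state after this part. Put

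$$a_j=d(\sigma_{j-1}s_0,y_j),\qquad b_j=d(z_j,\sigma_js_0).$$

Then $a_1=0$, and the triangle inequality gives $C^X_{\mathtt D_{i,j}}(\delta_j)\le a_j+c_j+b_j$. On the reset of block $j$, the strategy pays at least

$$\min\{2K,\ b_j+a_{j+1}\}\ge\min\{K,b_j\}+\min\{K,a_{j+1}\}.$$

Summing over the blocks, we get

$$\sum_{j=1}^m\min\{K,C^X_{\mathtt D_{i,j}}(\delta_j)\}\le\sum_{j=1}^m\big(\min\{K,a_j\}+c_j+\min\{K,b_j\}\big)\le C_{\mathtt A_i}(I).\tag{8}$$

*The learning step.* Let $x_i(\delta_1,\dots,\delta_j)=\min\{K,C^X_{\mathtt D_{i,j}}(\delta_j)\}-u_{\delta_j}$, which lies in $[-K,K]$. By (1), (7), and (8), Lemma 1 applies with $\beta=\alpha-m\theta/2$. By (2), we can choose $T$ such that $v<0$. We obtain a history and a probability vector $q$ with

$$\sum_iq_i\Big(\min\{K,C^X_{\mathtt D_{i,j}}(\delta)\}-u_\delta\Big)<0\qquad\text{for all }\delta\in F.$$

Averaging over $\pi$ contradicts (6). □

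It remains to remove the terminal cost. For symmetric $d$, we let the adversary present the instance once more in reverse order. The optimum serves these requests on its way back to $s_0$, and the algorithm has to pay for them as well.

**Theorem 3.** *Let $\mathcal T$ be a resettable, locally compact task system that has a $\gamma$-competitive algorithm with sublinear advice.*

1. *If $d$ is symmetric, there is a strictly $(2\gamma-1)$-competitive randomized algorithm.*
2. *If $\mathcal T$ is homogeneous, there is a strictly $\gamma$-competitive randomized algorithm.*
3. *If $d(s,s_0)\le B_0$ for all $s$, there is a $\gamma$-competitive randomized algorithm with additive constant $\gamma B_0$.*

*Proof.* For the second claim, apply Lemma 4 with the group of all symmetries, so that $X=\mathcal S$. For the other two, apply it with the trivial group, so that $X=\{s_0\}$. The third claim then follows from $\mathrm{Opt}^X\le\mathrm{Opt}+B_0$.

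For the first claim, let $\delta=(r^1,\dots,r^T)$ and $\delta'=(r^1,\dots,r^T,r^T,\dots,r^1)$. Following a solution for $\delta$ and then retracing it shows that $\mathrm{Opt}^X(\delta')\le2\,\mathrm{Opt}(\delta)$.

Let $S^1,\dots,S^{2T}$ be the states of $\mathtt R$ on $\delta'$. Since $\mathtt R$ is online, its first $T$ steps cost $C_{\mathtt R}(\delta)$. The sequence $(S^{2T},\dots,S^{T+1})$ is a solution for $\delta$. Since $d$ is symmetric, the last $T$ steps together with the return to $s_0$ therefore cost at least $\mathrm{Opt}(\delta)$. Hence

$$\mathbf E[C_{\mathtt R}(\delta)]+\mathrm{Opt}(\delta)\le\mathbf E[C^X_{\mathtt R}(\delta')]\le2\gamma\,\mathrm{Opt}(\delta).\qquad\square$$

## 5 Three Applications

The task systems for paging and list accessing in [3] are finite, so Theorem 2 removes the factor $1+\varepsilon$ there. We now turn to three problems with infinitely many states and unbounded transition costs.

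### 5.1 The $k$-Server Problem

The states are the multisets of $k$ points of a metric space $M$, and $d$ is the cost of a minimum matching. A request is a point. It is free in the states that contain it and infeasible in all others.

**Theorem 4.** *Let the servers start at $k$ distinct points of an arbitrary metric space $M$. If there is a $\gamma$-competitive algorithm with sublinear advice, then there is a strictly $(2\gamma-1)$-competitive randomized algorithm. If $M$ is bounded, there is also a $\gamma$-competitive one.*

*Proof.* We first check finite branching. Let $s'$ contain $r$. In a minimum matching of $s$ and $s'$, some $a\in s$ is matched to $r$. Let $s''$ arise from $s$ by replacing $a$ with $r$. Then $d(s,s'')+d(s'',s')\le d(s,s')$, which implies (3). There are at most $k$ candidates for $s''$.

For $k=1$, requesting the initial point is a reset. For $k\ge2$, let $\Delta$ be the smallest distance between two initial points. Let $\kappa$ consist of $\lceil H/\Delta\rceil$ rounds, each of which requests all initial points. If, in some round, the $k$ requests are served by $k$ different servers, then the servers pass through distinct points of $s_0$, and the cost is at least $d(s,s_0)+d(s_0,s')$. Otherwise, every round costs at least $\Delta$.

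The claims follow from Theorems 3 and 2. □

### 5.2 Weighted Paging

There is an arbitrary set of pages with positive, possibly unbounded weights. The states are the sets of $k$ pages, and $d(s,s')$ is the total weight of $s'\setminus s$. Requests are as in Section 5.1.

**Theorem 5.** *For weighted paging, a $\gamma$-competitive algorithm with sublinear advice yields a $\gamma$-competitive randomized algorithm.*

*Proof.* The triangle inequality holds. For (3), take $s''=s$ if $r\in s$. Otherwise, replace a page of $s\setminus s'$ with $r$.

A reset requests the pages of $s_0$ in sufficiently many rounds. Either some round starts in $s_0$, or every round loads a page of $s_0$. Finally, $d(s,s_0)$ is at most the total weight of $s_0$, so the third claim of Theorem 3 applies. □

### 5.3 Chasing Convex Bodies and Functions

The states are the points of a finite-dimensional normed space, and $d$ is the distance. In convex function chasing, the requests are the lower semicontinuous convex functions with values in $[0,\infty]$ that are finite somewhere. In convex body chasing, only the values $0$ and $\infty$ occur. For these problems, sublinear advice does not help at all.

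**Theorem 6.** *For either problem, a $\gamma$-competitive algorithm with sublinear advice yields a strictly $\gamma$-competitive deterministic algorithm without advice.*

*Proof.* The system is proper, the body $\{s_0\}$ is a reset, and the translations make it homogeneous. Theorem 3 gives a strictly $\gamma$-competitive randomized algorithm with states $S^t$. As in [1], the deterministic algorithm moves to $\mathbf E[S^t]$. This mean exists because the expected movement is finite. By Jensen's inequality, neither the transition costs nor the processing costs increase. □

## 6 Lower Bounds

Our transformations immediately give lower bounds on the advice complexity.

**Corollary 1.** *Let $\mathcal T$ be locally compact, and suppose that no randomized algorithm has a competitive ratio below $c$. If $d$ is bounded, every algorithm with advice and ratio $\gamma<c$ has $\liminf\rho(T)/T>0$. If $\mathcal T$ is resettable and $d$ is symmetric, the same holds for $\gamma<(c+1)/2$.* □

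We now show that the transformations themselves cannot be improved.

### 6.1 The Ratio $2\gamma-1$ Is Optimal

Fix $\gamma>1$, and let $H_n=\sum_{i=1}^n1/i$. Taking the largest $n$ with $H_n<\gamma$, we can write $\gamma=H_n+a/2$ with $0<a\le1$. Let $\Lambda=1+2n/(\gamma-1)$.

The system $\mathcal T_\gamma$ has the initial state $o$ and the *leaves* $(j,i,b)$, where $j\ge0$ is an integer, $1\le i\le n$, and $b\in\{0,1\}$. We call $j$ the *level*. The two leaves with the same $(j,i)$ form a *pair*.

A leaf of level $j$ has distance $\Lambda^j$ from $o$ and distance $2a\Lambda^j$ from the other leaf of its pair. All other distances are those of the path through $o$. This is a tree metric.

A request is a set of states. It is free inside the set and infeasible outside. The requests are

- the set $\{o\}$,
- all nonempty unions of pairs of one level, and
- all single leaves.

The system is finitely branching and resettable. The next lemma uses the harmonic elimination argument of [6].

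**Lemma 5.** *No randomized algorithm for $\mathcal T_\gamma$ has a competitive ratio below $2\gamma-1$.*

*Proof.* Fix a level $j$, and let $w=\Lambda^j$. First request all $n$ pairs of this level. In each further request, remove a uniformly random pair, until one is left. Finally, request a random leaf of that pair.

The optimum is $w$. Every deterministic algorithm has expected cost at least

$$w+2w\sum_{i=2}^n\frac1i+\frac12\cdot2aw=(2\gamma-1)w .$$

So every randomized algorithm has at least this expected cost on one of these instances. Letting $j\to\infty$ makes any additive constant negligible. □

**Lemma 6.** *There is a strictly $\gamma$-competitive algorithm for $\mathcal T_\gamma$ that reads $2\lceil\log_2(2\cdot n!)\rceil$ advice bits.*

*Proof.* Split the input greedily into *phases*, which are maximal runs of consecutive requests that all intersect a common pair. The requests $\{o\}$ belong to no phase. We may assume that there is at least one phase. A phase $P$ of level $j$ has *weight* $w_P=\Lambda^j$. Let $\nu_P$ count the single-leaf requests in $P$ that differ from the preceding single-leaf request of $P$. Put

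$$Z_P=2w_P(1+a\nu_P).$$

Let $W$ be the largest weight of a phase. All feasible solutions end at the same distance $u\le W$ from $o$.

*The optimum.* We claim that

$$\mathrm{Opt}+u\ge\sum_PZ_P.\tag{9}$$

Extend a feasible solution by a return to $o$. A *visit* is a maximal run of steps spent in one pair. The cost of the extended solution consists of $2\Lambda^j$ for each visit at level $j$ and $2a\Lambda^j$ for each move within a pair of that level. We charge a visit to its last step, and a move within a pair to the step preceding the move.

If $P$ has no single-leaf request, consider the visit that contains the first step of $P$. Otherwise, consider the visit that contains its last single-leaf request. In both cases, this visit ends in $P$, since otherwise $P$ could be extended. This contributes $2w_P$. Moreover, if consecutive single-leaf requests of $P$ at times $t<t'$ differ, then some step in $[t,t')$ is charged at least $2aw_P$. This proves (9).

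*The algorithm.* A *plan* consists of an order of $\{1,\dots,n\}$ and a bit $b$. Under a plan, the algorithm uses the first pair in this order that intersects all requests of the current phase so far. It uses the leaf with bit $b$ until the first single-leaf request of the phase. From then on, it uses the most recently requested single leaf.

A phase is a *record* if its level exceeds the levels of all earlier phases. The advice consists of two plans, one for all records and one for all other phases.

For the analysis, we let the algorithm return to $o$ after every phase, including the last. By the triangle inequality, the resulting cost is at least its true cost $C$ plus $u$. If it uses $e$ pairs in phase $P$, this phase costs at most $2w_P(e+a\chi+a\nu_P)$. Here, $\chi=1$ if the phase has a single-leaf request and the first such request has bit $1-b$, and $\chi=0$ otherwise.

Under a uniformly random plan, $\mathbf E[\chi]\le1/2$. When the number of admissible pairs drops from $l$ to $l'$, the algorithm changes its pair with probability $(l-l')/l\le H_l-H_{l'}$. Thus $\mathbf E[e]\le H_n$, and the expected cost of $P$ is at most $2w_P(\gamma+a\nu_P)\le\gamma Z_P$. So some plan serves all non-record phases at a total cost of at most $\gamma$ times the sum of their $Z_P$. The oracle chooses such a plan.

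The last record has weight $W$. The oracle chooses the plan for the records so that $e=1$ and $\chi=0$ in this phase. Its cost is then at most $Z_P\le\gamma Z_P-2(\gamma-1)W$. Each earlier record costs at most $\gamma Z_P+2nw_P$. Their weights sum to at most $W/(\Lambda-1)$, so their total excess is at most $(\gamma-1)W$. With (9), we get

$$C+u\le\gamma(\mathrm{Opt}+u)-(\gamma-1)W.$$

Since $u\le W$, it follows that $C\le\gamma\,\mathrm{Opt}$. □

Lemmas 5 and 6 and Theorem 3 together give the following.

**Theorem 7.** *For every $\gamma>1$, there is a resettable, finitely branching task system on a tree metric that has a strictly $\gamma$-competitive algorithm with constant advice and whose optimal randomized competitive ratio is exactly $2\gamma-1$.* □

Restricting $\mathcal T_\gamma$ to level $0$ gives a finite system with $B=2$. The same two proofs then show that the additive term in Theorem 2 cannot be replaced by anything below $(\gamma-1)B/2$. We do not know whether the loss in Theorem 4 is necessary for the $k$-server problem itself.

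### 6.2 The Hypotheses Are Needed

**Theorem 8.**

1. *There is a resettable task system on a uniform metric that can be solved optimally with $O(\log T)$ advice bits and has no competitive randomized algorithm.*
2. *There is a proper task system that can be solved optimally with $O(\log^2T)$ advice bits and has no competitive randomized algorithm.*
3. *If infeasible transitions are allowed, as in [3], there is a task system with $\mathrm{Opt}\equiv0$ on which every randomized algorithm has worst-case expected cost $\Omega(\sqrt T)$. It has an optimal algorithm with $O(\sqrt T)$ advice bits whose strategies have step costs and switching costs at most $1$.*

*Proof.* In the first two systems, the states are the positive integers and $s_0=1$. For each $i$, there is a request that *forbids* $i$: it is infeasible in $i$ and free elsewhere.

(1) Let all distances be $1$, and add the reset request $\{1\}$. The advice names a state $x\in\{2,\dots,T+2\}$ that is never forbidden. The algorithm moves between $1$ and $x$ only when it must. This is optimal, since every solution has to leave and enter state $1$ equally often or more.

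Now take any randomized algorithm. After any instance, its state lies in some finite set with probability at least $1/2$. Forbidding these states one after another raises its expected cost by at least $1/2$. Repeating this makes the expected cost unbounded, while $\mathrm{Opt}\le1$.

(2) Let $\ell_i=1+\lfloor\log_2i\rfloor$, and let $d(i,j)=\max\{\ell_i,\ell_j\}$ for $i\ne j$. This is a metric with finite balls. One of the states $1,\dots,T+1$ is never forbidden, so $\mathrm{Opt}\le\ell_{T+1}$. An optimal solution thus makes $O(\log T)$ moves, all to states below $2(T+1)$. It can be encoded with $O(\log^2T)$ bits.

For the lower bound, fix $n\ge q\ge2$. Take $q$ fixed states with $\ell_i=n$, in a random order $x_1,\dots,x_q$. Let $X_j=\{x_j,\dots,x_q\}$ and $U=\{i\mid\ell_i\le qn\}$. For $j=1,\dots,q$, stage $j$ consists of $qn$ rounds. Each round forbids all states of $U\setminus X_j$ in increasing order. Moving to $x_q$ at once shows that $\mathrm{Opt}\le n$.

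Fix a deterministic algorithm. Let $y_j$ be the first state of $X_j$ that it uses in stage $j$, or $\min X_j$ if there is none. We claim that its cost is at least

$$n\cdot|\{j<q\mid y_j=x_j\}|.$$

If it avoids $X_j$ throughout some stage $j$, then it either leaves $U$ or moves in every round of that stage, so it pays at least $qn$. Otherwise, $y_j=x_j$ implies $d(y_j,y_{j+1})=n$. This proves the claim.

The state $y_j$ is determined by $x_1,\dots,x_{j-1}$, so $\Pr[y_j=x_j]=1/(q-j+1)$. The expected cost is therefore at least $n(H_q-1)$. Since $n$ and $q$ can be arbitrarily large, no randomized algorithm is competitive.

(3) Let $Q=\{4,9,16,\dots\}$. The states are the pairs $(t,b)$ with an integer $t\ge0$ and $b\in\{0,1\}$, and $s_0=(0,0)$. Only the transitions from $(t-1,b)$ to $(t,b')$ are feasible. They cost $1$ if $t\in Q$ and $b\ne b'$, and $0$ otherwise. A request $r\in\{0,1\}$ is infeasible in $(t,b)$ if $t\in Q$ and $b\ne r$, and it is free otherwise.

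For each $t\in Q$, the algorithm reads a guess for $r^t$ in step $t-1$ and stores it in its state. It corrects the guess in step $t$ if necessary. With correct advice, it pays nothing. Its step costs and switching costs are at most $1$. On uniformly random requests, every algorithm without advice pays $1/2$ in expectation for each $t\in Q$ with $t\le T$. □
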